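\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cone}{\mathcal{P}}
\newcommand{\Jump}{\operatorname{Jump}}

\title{Exact-Match Mixtures for In-Context Determinacy\\
and the Possible Shapes of Semantic Emergence}
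\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A benchmark that demands $k$ correct fields turns a smooth reliability $r$ into the steep curve $r^k$. Alpay and Alakkad separate such jumps from changes in semantic confidence. We ask how the confidence itself can change as random examples enter a context. The first problem is shape. Suppose the context has Poisson length with mean $t$ and every rival hypothesis has positive error at most $\varepsilon$. We prove that the probability of forcing a query is exactly $\E\,r^K$, where $r=1-e^{-\varepsilon t}$ and the random integer $K$ does not depend on $t$. Every determination curve is thus a mixture of exact-match curves. The least value of $K$ is the size of a smallest forcing context. A companion formula covers every prior and preferential ranking, and gives an influence inequality for monotone DNFs that is attained at every width and bias. The second problem is steepness. For each task family of finite VC dimension and infinite star number, we determine all limiting transition profiles. They are the $[0,1]$-valued functions smoothed by a Gumbel kernel of scale $n/\ln c(n)$, where $c$ is a local growth function. The largest change in expected confidence caused by example $n+1$ is $(1/e+o(1))\ln c(n)/n$. For halfspaces in $\R^D$, $D\ge2$, this is asymptotic to $\lfloor D/2\rfloor\ln n/(en)$. In infinite dimension, every finite sequence of confidence values can be approximated.
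\end{abstract}

\section{Introduction}

This paper determines the shapes that semantic emergence can take as a context grows. The first target is the \emph{determination curve} $F(t)$, the probability that a random context of Poisson length with mean $t$ forces the answer to a query. Suppose each hypothesis with a different answer is refuted by one example with positive probability at most $\varepsilon$. We prove that
\[
F(t)=\sum_{k\ge1}b_k\bigl(1-e^{-\varepsilon t}\bigr)^k,
\qquad b_k\ge0,\quad \sum_k b_k=1
\]
(Theorem~\ref{thm:mixture}). The refutation events may overlap in any way. The second target is the \emph{confidence curve}, the expected posterior probability of a sentence after $n$ examples. For each task family of finite dimension and infinite star number, we find all scaling limits of these curves (Theorem~\ref{thm:profiles}) and their largest slope, including its leading constant (Theorem~\ref{thm:jump}).

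The question comes from Alpay and Alakkad \cite{AA}. They represent a language model by a measured class of structures, which examples restrict and prompts rank. One part of their paper computes determination curves for linear tasks. Another part shows that exact match on $k$ fields produces an apparent jump $r^k$ from a gradual confidence $r$. This formalizes the mirage explanation \cite{Schaeffer} of emergent abilities \cite{Wei}. They do not ask whether their update rules can produce a jump in the confidence itself, or what such a jump would look like. The displayed identity joins the two parts. The curves they use to describe a scoring artifact generate every real determinacy transition.

Several theories describe transitions of this kind. The coupon collector has a Gumbel limit \cite{ErdosRenyi}. General covering times have concentration criteria \cite{Aldous,FLM}. Learning curves can have phase transitions when the hypothesis class grows with the sample \cite{HKST}. In reliability theory, the lifetime of a coherent system with independent identical components is a mixture of order statistics \cite{Samaniego}. That representation depends on the number of components, whereas ours depends only on $\varepsilon$. Among parallel systems of independent exponential components, equal rates give the least skewed lifetime \cite{KocharXu}. In our setting, independent components correspond to rivals with disjoint error sets.

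The closest quantitative results concern Boolean formulas. Width bounds average sensitivity \cite{Boppana,Amano}. Small minterms force a coarse threshold \cite{FKS}. Scheder and Tan found the optimal dependence on density under the uniform measure \cite{SchederTan}. For monotone formulas their bound is matched by tribes asymptotically in the width. Corollary~\ref{cor:boolean} gives a bound that tribes attain exactly, at every width and bias. It also represents the entire probability curve and extends to decision lists.

Learning theory supplies the orders of magnitude. Consistent hypotheses in a VC class have error $O(\ln n/n)$, and the best constant over classes of dimension $d$ is close to $d$ \cite{KPW}. The logarithm disappears exactly when the star number is finite \cite{HannekeYang,Hanneke}. Counting small traces refines such bounds \cite{ClarksonShor,CGKS,KZ}. Slope bounds of order $1/n$ and $\ln n/n$ follow quickly from this work. The new results are the exact representations, the set of profiles, and the constant for each individual family.

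\paragraph{Contributions.}
\begin{enumerate}[leftmargin=2.2em]
\item \textbf{A normal form for confidence.} The expected posterior is a geometric mixture of a fixed sequence of probability measures (Theorem~\ref{thm:normal}).
\item \textbf{Determinacy as exact match.} A determination curve is an exact-match curve with a random number of fields. The minimum of that number is a certificate size (Theorem~\ref{thm:mixture}).
\item \textbf{An exact speed limit.} The effective field count $\ln S/\ln r$ of a confidence curve $S$ never decreases (Theorem~\ref{thm:speed}). This has consequences for Boolean formulas and short certificates (Corollaries~\ref{cor:boolean} and~\ref{cor:weibull}).
\item \textbf{Classification of emergence.} The limit profiles are exactly the Gumbel convolutions (Theorem~\ref{thm:profiles}). This gives the largest effect of one example (Theorem~\ref{thm:jump}), which we evaluate for halfspaces (Corollary~\ref{cor:halfspaces}).
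\end{enumerate}

\section{Semantic presentations with random contexts}\label{sec:presentations}

A \emph{task family} is a set $H$ of at least two functions from an input set $X$ to a label set. We use finite presentations, with the conditioning and preferential selection of \cite{AA} as the update rule.

\subsection{Confidence curves and determination curves}

\begin{definition}[Ranked presentation]
A \emph{presentation over $H$} consists of:
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item a finite set $\W$ of structures, called \emph{worlds}, each carrying a task $h_\M\in H$;
\item a positive prior $\pi$ on $\W$ and a ranking $\rho:\W\to\N$;
\item a \emph{true world} in $\W$, whose task $h^*$ labels the examples;
\item a probability distribution $\mu$ on $X$ with finite support $\Omega$.
\end{enumerate}
The \emph{error set} of a task $h$ is $\{x\in\Omega:h(x)\ne h^*(x)\}$, and its \emph{error} is the $\mu$-mass of that set. Write $C_\M$ for the error set of $h_\M$. A world is \emph{consistent} with a context $E\subseteq\Omega$ if $C_\M\cap E=\varnothing$. The posterior $\pi_E$ is $\pi$ conditioned on the consistent worlds of least rank.
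\end{definition}

A constant ranking gives Bayesian conditioning. Several worlds may carry the same task. Any subset of $\W$ may be the truth set $[\![\varphi]\!]$ of a sentence.

\begin{definition}[Confidence curve]
Let $E_n$ be the set of inputs in $n$ independent draws from $\mu$. The \emph{confidence curve} of $\varphi$ and its \emph{Poisson form} are
\[
s(n):=\E\,\pi_{E_n}([\![\varphi]\!]),
\qquad
S(t):=\sum_{n\ge0}e^{-t}\frac{t^n}{n!}\,s(n).
\]
\end{definition}

Let $U_t\subseteq\Omega$ be the set of inputs missed by a context of Poisson length with mean $t$. The events $x\in U_t$ are independent and have probabilities $e^{-t\mu(x)}$.

\begin{definition}[Determination curve]
Fix $h^*$, $\mu$, and a set of tasks called \emph{rivals}. A subset of $\Omega$ is \emph{forcing} if it meets the error set of every rival. The \emph{determination curve} is
\[
F(t):=\Prb(\Omega\setminus U_t\text{ is forcing}).
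\]
It is \emph{proper} if there is a rival and every rival has positive error.
\end{definition}

The rivals $\{h:h(q)\ne h^*(q)\}$ give the Poisson form of the query-local curve of \cite{AA}. The rivals $H\setminus\{h^*\}$ give that of the identification curve. An improper curve is constantly $0$ or $1$. Every determination curve is a Poisson confidence curve: use one world of rank $0$ for each rival error set, give the true world rank $1$, and let $\varphi$ hold only in the true world.

\subsection{Theoretical targets}

\begin{problem}[Shape]
Describe the curves that can occur when all errors are at most $\varepsilon$.
\end{problem}

Section~\ref{sec:mixtures} gives exact representations. They require no assumption on the task family.

\begin{problem}[Steepness]
Fix $H$. Describe the transitions that can occur near context length $n$, and determine
\[
\Jump_H(n):=\sup|s(n+1)-s(n)|,
\]
where the supremum is over all confidence curves over $H$.
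\end{problem}

Section~\ref{sec:growth} introduces the relevant invariant of $H$. Section~\ref{sec:emergence} gives the classification.

\subsection{Preferential update as a random list}

\begin{lemma}[Random-list representation]\label{lem:list}
There is a random linear order on $\W$ such that, for every context $E$, the first world consistent with $E$ has law $\pi_E$.
\end{lemma}

\begin{proof}
Give the worlds independent exponential clocks with rates $\pi(\M)$. Order them by rank and break ties by clock. Among the consistent worlds of least rank, the smallest clock belongs to $\M$ with probability proportional to $\pi(\M)$.
\end{proof}

The order is independent of the context. A statement preserved by averaging can therefore be proved for one fixed list.

\section{Determinacy as a mixture of exact-match curves}\label{sec:mixtures}

Fix $\varepsilon>0$ throughout this section, and put $r=r(t):=1-e^{-\varepsilon t}$. A rival of error $\varepsilon$ is refuted with probability $r$. If $k$ such rivals have disjoint error sets, all are refuted with probability $r^k$. Overlapping error sets lead to an alternating inclusion--exclusion sum. We show that all negative signs disappear when that sum is expanded in $r$.

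\subsection{A hierarchy of positive cones}

\begin{definition}[Pattern probabilities]
Let $Z\subseteq\Omega$, and let $\C$ be a family of subsets of $\Omega$, each of mass at most $\varepsilon$. Define
\[
P_{Z,\C}(t):=\Prb\bigl(Z\subseteq U_t\text{ and }C\not\subseteq U_t\text{ for all }C\in\C\bigr).
\]
For an integer $j\ge0$, let $\Cone_j$ be the set of finite nonnegative linear combinations of functions $P_{Z,\C}$ with $\mu(Z)\le j\varepsilon$.
\end{definition}

\begin{lemma}[Differentiation raises the level by one]\label{lem:cone}
If $P\in\Cone_j$, then $P'+j\varepsilon P\in\Cone_{j+1}$.
\end{lemma}

\begin{proof}
It suffices to treat $P=P_{Z,\C}$. Write $P(t)=\E\,\Phi(U_t)$, where $\Phi$ is the indicator of the defining condition. The process $U_t$ loses each point $x$ at rate $\mu(x)$, so
\[
P'(t)=\sum_{x\in\Omega}\mu(x)\,\E\bigl[\Phi(U_t\setminus\{x\})-\Phi(U_t)\bigr].
\]
If $x\in Z$, then $\Phi(U\setminus\{x\})=0$, and the expectation equals $-P(t)$.

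Suppose $x\notin Z$. List the members of $\C$ containing $x$ as $C_{x,1},C_{x,2},\dots$. The difference $\Phi(U\setminus\{x\})-\Phi(U)$ is the indicator that three conditions hold: $Z\subseteq U$; no member of $\C$ avoiding $x$ lies in $U$; and some $C_{x,i}$ lies in $U$. Split this event according to the least such $i$, and put
\[
\C_{x,i}:=\{C\in\C:x\notin C\}\cup\{C_{x,1},\dots,C_{x,i-1}\}.
\]
We obtain
\[
P'+j\varepsilon P=\bigl(j\varepsilon-\mu(Z)\bigr)P_{Z,\C}
+\sum_{x\notin Z}\mu(x)\sum_iP_{Z\cup C_{x,i},\,\C_{x,i}}.
\]
All coefficients are nonnegative, and $\mu(Z\cup C_{x,i})\le(j+1)\varepsilon$.
\end{proof}

\begin{lemma}[Nonnegative Taylor coefficients]\label{lem:taylor}
If $P\in\Cone_j$, there are numbers $p_k\ge0$ such that
\[
P(t)=(1-r)^j\sum_{k\ge0}p_kr^k\qquad\text{for all }t\ge0.
\]
\end{lemma}

\begin{proof}
The function $P$ is a polynomial in the quantities $e^{-t\mu(x)}$. Hence $e^{j\varepsilon t}P$ is a finite linear combination of real powers of $1-r$. It is analytic for $|r|<1$ and equals its Taylor series there. Since $d/dr=\varepsilon^{-1}e^{\varepsilon t}\,d/dt$,
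\[
\frac{d}{dr}\bigl(e^{j\varepsilon t}P\bigr)
=\varepsilon^{-1}e^{(j+1)\varepsilon t}\,(P'+j\varepsilon P).
\]
By Lemma~\ref{lem:cone} and induction, the $k$th derivative in $r$ is $e^{(j+k)\varepsilon t}$ times a member of $\Cone_{j+k}$. It is therefore nonnegative at $r=0$.
\end{proof}

\subsection{Exact representations}

\begin{theorem}[Geometric normal form]\label{thm:normal}
Suppose every world has error at most $\varepsilon$. There are probability measures $\kappa_0,\kappa_1,\dots$ on $\W$ such that
\[
\E\,\pi_{\Omega\setminus U_t}=\sum_{k\ge0}(1-r)r^k\,\kappa_k\qquad\text{for all }t\ge0.
\]
In particular, every sentence has a Poisson confidence curve of the form
\begin{equation}\label{eq:normal}
S(t)=\sum_{k\ge0}a_k(1-r)r^k,\qquad a_k\in[0,1].
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:list}, we may fix an order on $\W$. The world $\M$ is the first consistent one with probability $P_{C_\M,\C}(t)$, where $\C$ consists of the error sets of the earlier worlds. This function belongs to $\Cone_1$. Lemma~\ref{lem:taylor} writes it as $(1-r)\sum_k\kappa_k(\M)r^k$ with $\kappa_k(\M)\ge0$. The true world is always consistent, so these probabilities sum to $1$. Thus
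\[
\sum_{k\ge0}\Bigl(\sum_\M\kappa_k(\M)\Bigr)r^k=\frac1{1-r}.
\]
Comparing coefficients shows that each $\kappa_k$ has mass $1$. Put $a_k=\kappa_k([\![\varphi]\!])$.
\end{proof}

Conversely, take $m\le1/\varepsilon$ worlds with disjoint error sets of mass $\varepsilon$, ranked in order and followed by the true world. For $k<m$, the measure $\kappa_k$ is the point mass at world $k+1$. Splitting each world into two weighted copies makes $a_0,\dots,a_{m-1}$ arbitrary.

\begin{theorem}[Exact-match mixture]\label{thm:mixture}
Let $F$ be a proper determination curve whose rivals have error at most $\varepsilon$. There is a random positive integer $K$, unique in law, such that
\[
F(t)=\E\bigl(1-e^{-\varepsilon t}\bigr)^K\qquad\text{for all }t\ge0.
\]
Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item the least value of $K$ is the size of a smallest forcing set;
\item if all inclusion-minimal rival error sets have mass $\varepsilon$, then $\E K$ is their number, and otherwise $\E K=\infty$.
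\end{enumerate}
\end{theorem}

\begin{proof}
Let $\C$ be the family of inclusion-minimal rival error sets. Then $F=P_{\varnothing,\C}\in\Cone_0$, so $F=\sum_kb_kr^k$ with uniquely determined $b_k\ge0$. Properness gives $F(0)=0$ and $F(\infty)=1$. Hence $b_0=0$ and $\sum_kb_k=1$.

For (i), let $\tau$ be the size of a smallest forcing set. Seeing all points of one such set is sufficient, and drawing at least $\tau$ examples is necessary. Thus $F(t)=\Theta(t^\tau)$ as $t\to0$, while $r\sim\varepsilon t$.

For (ii), monotone convergence gives $\E K=\lim_{t\to\infty}e^{\varepsilon t}(1-F(t))$. Here $1-F(t)$ is the probability that some $C\in\C$ lies in $U_t$. If some $\mu(C)<\varepsilon$, the limit is infinite. Otherwise, the union of two distinct members has mass greater than $\varepsilon$, and inclusion--exclusion gives the limit $|\C|$.
\end{proof}

Consider a benchmark whose items have $K$ fields, each answered correctly and independently with probability $1-e^{-\varepsilon t}$. Its exact-match accuracy equals $F(t)$ at every $t$. The shape of a determination curve therefore cannot rule out a conjunctive scoring explanation.

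\subsection{A speed limit for semantic confidence}

\begin{theorem}[Monotonicity of the effective field count]\label{thm:speed}
Let $S$ have the form \eqref{eq:normal} and not vanish identically. For $t>0$,
\begin{equation}\label{eq:speed}
\frac{dS}{dr}\le\frac{S\ln(1/S)}{r\ln(1/r)}.
\end{equation}
Equivalently, $\ln S(t)/\ln r(t)$ is nondecreasing. Every exact-match curve $r^k$ gives equality.
\end{theorem}

\begin{proof}
Let $\Prb(V=k)=(1-r)r^k$, and put $m=\E V=r/(1-r)$. Then $S=\E a_V>0$. Termwise differentiation gives $r\,dS/dr=\E[a_V(V-m)]$. Choose the integer $k\ge0$ with $r^{k+1}<S\le r^k$. Since $0\le a_V\le1$,
\[
r\frac{dS}{dr}=\E[a_V(V-k)]+(k-m)S\le\E(V-k)_++(k-m)S=mr^k+(k-m)S.
\]
The last expression is affine in $S$. It equals $kr^k$ at $S=r^k$ and $(k+1)r^{k+1}$ at $S=r^{k+1}$. It is thus a chord of the concave function $S\mapsto S\ln S/\ln r$, and lies below that function on this interval. This proves \eqref{eq:speed}. Differentiating $\ln S/\ln r$ gives the equivalent form.
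\end{proof}

Once a confidence curve is at or below the $k$-field curve at a positive time, it stays there. No prior or ranking lets it overtake.

\subsection{Boolean formulas and short certificates}

A \emph{positive decision list of width $w$} is a list of pairs $(T_i,y_i)$, where $T_i$ is a set of at most $w$ Boolean variables, $y_i\in\{0,1\}$, and the last set is empty. Its output is $y_i$ for the first $i$ such that all variables in $T_i$ equal $1$. Monotone DNFs of width $w$ are a special case.

\begin{corollary}[Exact extremality of tribes]\label{cor:boolean}
Let $g$ be a positive decision list of width $w\ge1$. Let $\alpha(p)=\Prb(g=0)$ when the variables equal $1$ independently with probability $p\in(0,1)$. Then $\alpha(p)=\sum_ka_kp^w(1-p^w)^k$ for constants $a_k\in[0,1]$, and
\[
-\alpha'(p)\le\frac{wp^{w-1}}{(1-p^w)\ln\frac1{1-p^w}}\;\alpha(p)\ln\frac1{\alpha(p)}.
\]
If $g$ is a nonconstant monotone DNF of width $w$, then $\alpha(p)=\E(1-p^w)^K$ for a random positive integer $K$ whose law does not depend on $p$. The inequality is an equality for every disjunction of disjoint terms of size $w$.
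\end{corollary}

\begin{proof}
Let $\mu$ be uniform on the $N$ variables, and set a variable to $1$ when it belongs to $U_t$. Then $p=e^{-t/N}$. Take a world of rank $i$ with error set $T_i$, the last being the true world, and let $\varphi$ hold when $y_i=0$. With $\varepsilon=w/N$ we have $r=1-p^w$. Apply Theorems~\ref{thm:normal} and~\ref{thm:speed}. For a DNF, take the terms as rival error sets in Theorem~\ref{thm:mixture}. For $k$ disjoint terms of size $w$, we have $\alpha=r^k$.
\end{proof}

For monotone $g$, the quantity $-\alpha'(p)$ is the expected number of pivotal variables. At $p=1/2$ the bound is at most $2w\alpha\ln(1/\alpha)/(1-2^{-w})$. Its leading term is that of Scheder and Tan \cite{SchederTan}.

Exchanging seen and unseen inputs gives a second representation. It is controlled by certificate size in place of error.

\begin{corollary}[Short certificates give Weibull mixtures]\label{cor:weibull}
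Let $F$ be a proper determination curve whose inclusion-minimal forcing sets have at most $w$ elements. There is a random variable $Y\ge0$ such that $1-F(t)=\E e^{-t^wY}$ for all $t>0$. Consequently, $tF'(t)\le w/e$.
\end{corollary}

\begin{proof}
Replace each $x\in\Omega$ by $\lceil N\mu(x)\rceil$ Boolean variables, and call $x$ seen if one of them equals $1$. Forcing is then a nonconstant monotone DNF of width $w$. At bias $t/N$, the inputs are seen independently with probabilities tending to $1-e^{-t\mu(x)}$. By Corollary~\ref{cor:boolean},
\[
1-F(t)=\lim_{N\to\infty}\E\bigl(1-(t/N)^w\bigr)^{K_N}
=\lim_{N\to\infty}\E e^{-t^wK_N/N^w}.
\]
The second equality uses $\sup_{y\ge0}|e^{-(1+\delta)y}-e^{-y}|\to0$ as $\delta\to0$. Take a weak limit point $Y$ of $K_N/N^w$ in $[0,\infty]$. It is finite almost surely because $F(0+)=0$. Finally, $tF'(t)=w\,\E[t^wYe^{-t^wY}]\le w/e$.
\end{proof}

\section{Task families and local growth}\label{sec:growth}

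A long context removes all tasks of large error. To obtain a sharp result from Section~\ref{sec:mixtures}, we need a sharp bound on the errors that survive.

\begin{definition}[Traces, dimension, and local growth]
For $h^*\in H$ and finite $Y\subseteq X$, define the family of \emph{traces}
\[
\T(h^*,Y):=\bigl\{\{x\in Y:h(x)\ne h^*(x)\}:h\in H\bigr\}.
\]
The \emph{dimension} $d$ of $H$ is the supremum of $|Y|$ over pairs with $\T(h^*,Y)=2^Y$. The \emph{star number} is the supremum of $|Y|$ over pairs for which every singleton of $Y$ is a trace. If $d<\infty$, the \emph{local growth function} is
\[
c(n):=\max_{h^*,\ |Y|\le n}\bigl|\{C\in\T(h^*,Y):|C|\le d\}\bigr|.
\]
\end{definition}

For binary labels these are the VC dimension and the star number of \cite{HannekeYang}. The star number is at least $d$. The function $c$ is nondecreasing, and $1\le c(n)\le(n+1)^d$. In the rest of this section $d$ is finite, and implied constants depend only on $d$.

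The next two lemmas adapt the sampling arguments of Clarkson and Shor \cite{ClarksonShor} and of Koml\'os, Pach, and Woeginger \cite{KPW}.

\begin{lemma}[Counting small traces]\label{lem:growth}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item If $N\ge n\ge2d$, then $c(N)\le(2N/n)^dc(n)$.
\item If $|Y|\le N$ and $j\ge1$, then $\T(h^*,Y)$ has at most $e(j+1)^dc(N)$ members of size at most $j$.
\item If the star number is finite, then $c$ is bounded. Otherwise, $c(n)\ge n+1$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), we may assume $n<|Y|\le N$. A uniform $n$-subset of $Y$ contains a given set of size at most $d$ with probability at least $(n/2N)^d$. Distinct traces contained in the subset are distinct traces on it. Take expectations.

For (ii), let $\mathcal F$ be the family being counted. Pajor's lemma states that a finite set family shatters at least as many sets as it has members \cite{Pajor}. Each set $Z$ shattered by $\mathcal F$ has size at most $d$ and lies in some $C_Z\in\mathcal F$. Form $Y'$ by keeping each point of $Y$ independently with probability $1/(j+1)$. Then
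\[
\Prb(C_Z\cap Y'=Z)\ge(j+1)^{-d}\Bigl(1-\frac1{j+1}\Bigr)^j\ge\frac1{e(j+1)^d}.
\]
The expected number of traces of size at most $d$ on $Y'$ is therefore at least $|\mathcal F|/(e(j+1)^d)$. It is also at most $c(N)$.

For (iii), the sunflower lemma states that a sufficiently large family of sets of size at most $d$ has $k+1$ members whose pairwise intersections all coincide \cite{ErdosRado}. At least $k$ of them have a point outside the common intersection. One such point from each gives a $k$-set on which all singletons are traces. Thus unbounded $c$ implies infinite star number. If the star number is infinite, some $n$-set has all its singletons and the empty set as traces.
\end{proof}

\begin{lemma}[Surviving errors]\label{lem:tail}
Let $R_m$ be the largest error of a task in $H$ consistent with $E_m$. For each $\eta\in(0,1)$ there is $A=A(d,\eta)\ge1$ such that
\[
\Prb(mR_m>y)\le A\,c(m)\,e^{-(1-\eta)y}
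\]
for all $h^*$, $\mu$, $m\ge2d$, and $y\ge0$. In particular, $\E(mR_m)^2=O\bigl((1+\ln c(m))^2\bigr)$.
\end{lemma}

\begin{proof}
Choose an integer $\ell\ge1$ and $\delta\in(0,1)$ with $(1-\delta)^2\ell/(\ell+1)\ge1-\eta$. By enlarging $A$, we may assume $y\ge2/\delta^2$. Draw $\ell m$ further examples. If $mR_m>y$, fix a consistent task of error greater than $y/m$. By Chebyshev's inequality, it errs on at least $j_0:=(1-\delta)\ell y$ of the further examples with probability at least $1/2$. Hence $\Prb(mR_m>y)$ is at most twice the probability that some task errs at $j\ge j_0$ positions of the combined sample, none among the first $m$.

Fix the combined sample and permute its positions uniformly. A given set of $j$ positions avoids the first $m$ with probability at most $(\ell/(\ell+1))^j\le e^{-j/(\ell+1)}$. A set of $j$ error positions is determined by a trace of size at most $j$. By Lemma~\ref{lem:growth}(i) and (ii), there are at most $e(j+1)^d(2\ell+2)^dc(m)$ such sets. Therefore
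\[
\Prb(mR_m>y)\le2e(2\ell+2)^dc(m)\sum_{j\ge j_0}(j+1)^de^{-j/(\ell+1)}
\le A\,c(m)\,e^{-(1-\delta)j_0/(\ell+1)}.
\]
This is the tail bound. With $\eta=1/2$, it shows that $mR_m$ is stochastically dominated by $2\ln(Ac(m))$ plus an exponential variable of mean $2$. The moment bound follows.
\end{proof}

\begin{lemma}[Discrete smoothness]\label{lem:smooth}
Every confidence curve over $H$ satisfies:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $|s(m+1)-s(m)|\le\E R_m$;
\item $|s(m+2)-2s(m+1)+s(m)|\le8\,\E R_m^2$;
\item $|S(t)-s(\lfloor t\rfloor)|=O(t^{-1/2}\ln t)$ as $t\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an order from Lemma~\ref{lem:list}. Let $C(E)$ be the error set of the first world consistent with $E$, and let $g(E)\in\{0,1\}$ be the truth value of $\varphi$ there. Adding an input outside $C(E)$ does not change that world. Since $\mu(C(E_m))\le R_m$, this proves (i).

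For (ii), condition on $E=E_m$, draw two more inputs $x,y$, and put
\[
D=g(E\cup\{x,y\})-g(E\cup\{x\})-g(E\cup\{y\})+g(E).
\]
If $D\ne0$, one of the inputs lies in $C(E)$. If $x$ does, then $y$ must lie in $C(E)\cup C(E\cup\{x\})$, since otherwise the terms cancel in pairs. Both sets have mass at most $R_m$. By symmetry, $\Prb(D\ne0\mid E)\le4R_m^2$. Also $|D|\le2$.

For (iii), part (i) and Lemma~\ref{lem:tail} bound the increments of $s$ by $O(\ln t/t)$ for $m\ge t/2$. A Poisson variable of mean $t$ is below $t/2$ with probability $O(1/t)$. Its mean distance from $\lfloor t\rfloor$ is $O(\sqrt t)$.
\end{proof}

Part (iii) transfers limits between Poisson and fixed context lengths. Part (ii) will transfer slopes.

\section{Emergence as Gumbel smoothing}\label{sec:emergence}

\subsection{Limit profiles}

Assume in this subsection that $H$ has finite dimension and infinite star number. Put
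\[
L_n:=\ln c(n),\qquad \sigma_n:=n/L_n.
\]
Then $\ln n\le L_n\le d\ln(n+1)$. Let $G$ be a standard Gumbel variable, so that $\Prb(G\le u)=\exp(-e^{-u})$, and let $p_G$ be its density. The variable $e^{-G}$ is exponential with mean $1$.

\begin{definition}[Emergence profile]
Let $s_n$ be a sequence of confidence curves over $H$. The presentation and the sentence may vary with $n$. Its \emph{rescalings} are
\[
\psi_n(u):=s_n(\lfloor n+u\sigma_n\rfloor).
\]
A \emph{profile} of $H$ is a locally uniform subsequential limit of rescalings.
\end{definition}

By Lemmas~\ref{lem:growth}--\ref{lem:smooth}, the increments of $s_n$ on $[n/2,2n]$ are $O(1/\sigma_n)$. Pointwise convergence of rescalings therefore implies locally uniform convergence.

We will use the Harris--Janson bounds in the following form \cite[Theorem 8.1.1]{AlonSpencer}. Let $U$ contain the points of a finite set independently, and let $B_i$ be the event $C_i\subseteq U$. Let $\Delta$ be the sum of $\Prb(B_i\cap B_l)$ over ordered pairs $i\ne l$ with $C_i\cap C_l\ne\varnothing$. Then
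\begin{equation}\label{eq:janson}
\prod_i\bigl(1-\Prb(B_i)\bigr)\le\Prb(\text{no }B_i\text{ occurs})
\le\exp\Bigl(-\sum_i\Prb(B_i)+\frac\Delta2\Bigr).
\end{equation}

\begin{theorem}[Classification of profiles]\label{thm:profiles}
Let $H$ have finite dimension and infinite star number. Its profiles are exactly the functions
\begin{equation}\label{eq:profile}
\psi(u)=\E\,\gamma(u-G),\qquad\gamma:\R\to[0,1]\text{ measurable}.
\end{equation}
More precisely:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item every subsequence of rescalings has a further subsequence converging to such a function, and $\gamma$ can be taken nondecreasing for determination curves;
\item every function \eqref{eq:profile} is the limit of a full sequence of rescalings over $H$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
We first remove the worlds of large error. Choose $\eta_n\to0$ so slowly that $\eta_n\ln n\to\infty$ and $A(d,\eta_n)n^{-\eta_n}\to0$. Put
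\[
m_n=\lceil(1-\eta_n)n\rceil,\qquad\varepsilon_n=(1-\eta_n)^{-3}/\sigma_n.
\]
Lemma~\ref{lem:tail} gives
\[
\Prb(R_{m_n}>\varepsilon_n)\le A(d,\eta_n)\exp\Bigl(L_n-\frac{L_n}{1-\eta_n}\Bigr)
\le A(d,\eta_n)n^{-\eta_n}\to0.
\]
Delete from the $n$th presentation all worlds of error greater than $\varepsilon_n$. Let $\widetilde S_n$ be the resulting Poisson curve. Fix $u$ and put $t=n+u\sigma_n$. Both $\sigma_n$ and $\sqrt n$ are $o(\eta_nn)$, so a Poisson context of mean length $t$ has at least $m_n$ examples with probability tending to $1$. If also $R_{m_n}\le\varepsilon_n$, no deleted world is consistent and the two posteriors agree. With Lemma~\ref{lem:smooth}(iii), this gives
\[
\psi_n(u)=\widetilde S_n(t)+o(1).
\]

Apply Theorem~\ref{thm:normal} to $\widetilde S_n$, and call its coefficients $a_{n,k}$. Put $\lambda=-\ln(1-e^{-\varepsilon_nt})$. The variable $\lfloor e^{-G}/\lambda\rfloor$ has the geometric law appearing in \eqref{eq:normal}. Since $\varepsilon_nn\to\infty$ and $\varepsilon_n\sigma_n\to1$, we have $\lambda=\exp(-\varepsilon_nn-u_n)$ with $u_n\to u$. Define
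\[
\gamma_n(v):=a_{n,\lfloor\exp(\varepsilon_nn+v)\rfloor}.
\]
This function does not depend on $u$, and
\[
\widetilde S_n(t)=\E\,\gamma_n(u_n-G)=\int_\R\gamma_n(v)\,p_G(u_n-v)\,dv.
\]
By weak-$*$ compactness in $L^\infty(\R)$, a further subsequence of $\gamma_n$ converges to some $\gamma$ with values in $[0,1]$. Also $p_G(u_n-\cdot)\to p_G(u-\cdot)$ in $L^1$. Along this subsequence, $\psi_n(u)\to\E\gamma(u-G)$ for every $u$.

For a determination curve, the truncated curve is again a determination curve. Its coefficients are constant or, by Theorem~\ref{thm:mixture}, of the form $\Prb(K\le k)$. Each $\gamma_n$ is then nondecreasing, and Helly's selection theorem gives a nondecreasing limit.
\end{proof}

\begin{proof}[Proof of (ii)]
We find inside $H$ a list of $c(n)^{1-o(1)}$ tasks with equal errors whose refutations are almost independent. Throughout, $n$ is large.

\emph{Step 1: a regular family of traces.}
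Let $N=\lfloor n/(\ln n)^2\rfloor$. Choose $h^*$ and $Y$ attaining $c(N)$. By Lemma~\ref{lem:growth}(i), $\ln c(N)=L_n-O(\ln\ln n)$. In particular $|Y|\to\infty$, so some $z\in Y$ lies in at most half of the $c(N)$ small traces. Discard the traces containing $z$ and the empty trace. Keep the most common remaining size $k\le d$.

Colour $Y\setminus\{z\}$ at random with $k$ colours. A given $k$-set receives all colours with probability $k!/k^k$. We may therefore fix colour classes $Y_1,\dots,Y_k$ and a family of $\Omega(c(N))$ traces having one point in each class. Regard these traces as words in $Y_1\times\dots\times Y_k$, and hence as the leaves of a prefix tree.

For $i=k,k-1,\dots,1$, prune as follows. Group the surviving prefixes of length $i-1$ by the largest power of two not exceeding their number of children. Keep the group carrying the most leaves, and call its power of two $\beta_i$. Cut each kept prefix down to $\beta_i$ children. All children at this stage carry equally many leaves, so the step loses a factor of at most $2(1+\log_2N)$. In the final family $\mathcal F$, every prefix of length $i-1$ has exactly $\beta_i$ children. Thus
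\[
\sum_{i=1}^k\ln\beta_i=\ln|\mathcal F|=L_n-O(\ln\ln n).
\]
In a uniform member of $\mathcal F$, letter $i$ is uniform among $\beta_i$ values given the earlier letters. Hence, for every $I\subseteq\{1,\dots,k\}$,
\begin{equation}\label{eq:spread}
\Prb(\text{the letters indexed by }I\text{ take prescribed values})\le\prod_{i\in I}\beta_i^{-1}.
\end{equation}

\emph{Step 2: the example distribution.}
Give each point of $Y_i$ the mass
\[
\mu_i:=\frac{(\ln\beta_i-\sqrt{\ln n})_+}{n}.
\]
The total is at most $N\ln N/n<1$. Put the remaining mass on $z$. Every member of $\mathcal F$ is now the trace of a task with error $\varepsilon:=\sum_i\mu_i$. We have $\varepsilon n=L_n-O(\sqrt{\ln n})$, and so $\varepsilon\sigma_n\to1$. For $i\in I_+:=\{i:\mu_i>0\}$,
\begin{equation}\label{eq:slack}
e^{n\mu_i}/\beta_i=e^{-\sqrt{\ln n}}.
\end{equation}

\emph{Step 3: an almost independent list.}
Draw $M=\lceil e^{\varepsilon n}\ln n\rceil$ independent uniform members of $\mathcal F$, and let $C_1,\dots,C_M$ be their intersections with the support of $\mu$. Put
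\[
\Delta(t):=\sum_{j\ne l:\ C_j\cap C_l\ne\varnothing}e^{-t\mu(C_j\cup C_l)},
\qquad t_0:=n-\frac{\ln\ln n}{\varepsilon}\in[0,n].
\]
Classify a pair by the set $I\subseteq I_+$ of letters on which it agrees. Its union then has mass $2\varepsilon-\sum_{i\in I}\mu_i$. By \eqref{eq:spread} and \eqref{eq:slack},
\[
\E\Delta(t_0)\le M^2e^{-2\varepsilon t_0}\sum_{\varnothing\ne I\subseteq I_+}\prod_{i\in I}\frac{e^{n\mu_i}}{\beta_i}
\le4(\ln n)^4\Bigl(\bigl(1+e^{-\sqrt{\ln n}}\bigr)^d-1\Bigr)\to0.
\]
Fix a list for which $\Delta(t_0)$ is at most its expectation. Since $\Delta$ is nonincreasing, $\Delta(t)=o(1)$ for all $t\ge t_0$.

Fix $u$ and put $t=n+u\sigma_n$, which eventually exceeds $t_0$. Let $J$ be the least $j$ with $C_j\subseteq U_t$, and let $J=M+1$ if there is none. Each of these events has probability $e^{-\varepsilon t}=(1+o(1))e^{-\varepsilon n-u}$. For fixed $y>0$, apply \eqref{eq:janson} to the first $\lfloor ye^{\varepsilon n}\rfloor$ sets. It gives
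\begin{equation}\label{eq:first}
\Prb(J>ye^{\varepsilon n})\to\exp(-ye^{-u}).
\end{equation}
Thus $\ln J-\varepsilon n$ converges in law to $u-G$, and $\Prb(J=M+1)\to0$.

\emph{Step 4: the presentation.}
Suppose first that $\gamma$ is continuous. At each rank $j\le M$, place two worlds carrying a task with error set $C_j$. Let $\varphi$ hold in exactly one of them, and give that world the share $\gamma(\ln j-\varepsilon n)$ of their joint prior weight. Omit any world of weight zero. Put the true world at rank $M+1$. Then
\[
S_n(n+u\sigma_n)=\E\,\gamma(\ln J-\varepsilon n)+o(1)\to\E\,\gamma(u-G).
\]
Lemma~\ref{lem:smooth}(iii) gives the same limit for $\psi_n(u)$.

For measurable $\gamma$, choose continuous functions with values in $[0,1]$ converging to $\gamma$ in $L^1$ on each bounded interval. Their convolutions with $p_G$ converge locally uniformly to \eqref{eq:profile}. Use the construction for the $i$th approximation, with $i=i(n)\to\infty$ sufficiently slowly.
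\end{proof}

The task family fixes the unit $\sigma_n$ and has no other effect on the set of shapes. The prior and the ranking choose the signal $\gamma$. Random sampling of the context supplies the Gumbel smoothing, and no choice of presentation removes it.

\subsection{The largest effect of one example}

\begin{theorem}[Sharp bound on semantic jumps]\label{thm:jump}
Every task family $H$ falls under exactly one of the following cases.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item If the star number is finite, then $\Jump_H(n)=O_H(1/n)$.
\item If the star number is infinite and the dimension is finite, then
\[
\Jump_H(n)=\Bigl(\frac1e+o(1)\Bigr)\frac{\ln c(n)}{n}.
\]
\item If the dimension is infinite, then $\Jump_H(n)=1$ for every $n$. Indeed, for all $a_0,\dots,a_n\in[0,1]$ and $\delta>0$, some confidence curve satisfies $|s(m)-a_m|\le\delta$ for $0\le m\le n$.
\end{enumerate}
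\end{theorem}

\begin{proof}
Part (i) follows from Lemmas~\ref{lem:growth}(iii), \ref{lem:tail}, and~\ref{lem:smooth}(i).

For (ii), second differences on $[n,2n]$ are $O(\sigma_n^{-2})$ by Lemmas~\ref{lem:growth}--\ref{lem:smooth}. Fix $u>0$ and sum over $\lfloor u\sigma_n\rfloor$ steps. Every sequence of curves satisfies
\[
\sigma_n\bigl(s_n(n+1)-s_n(n)\bigr)=\frac{\psi_n(u)-\psi_n(0)}{u}+O(u)+o(1).
\]
Suppose $\psi_n$ converges along a subsequence to a profile \eqref{eq:profile}. Letting $n\to\infty$ and then $u\to0$ shows that the left side converges to
\[
\psi'(0)=\int_\R\gamma(v)\,p_G'(-v)\,dv.
\]
The density $p_G$ rises from $0$ to $p_G(0)=1/e$ and then falls to $0$. The positive and negative parts of $p_G'$ therefore both have integral $1/e$. Hence $|\psi'(0)|\le1/e$, with equality for $\gamma=\mathbf 1_{[0,\infty)}$. Theorem~\ref{thm:profiles}(i) gives the upper bound, and Theorem~\ref{thm:profiles}(ii) gives the lower bound.

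For (iii), choose $\T(h^*,Y)=2^Y$ with $N=|Y|\ge n^2/\delta$, and let $\mu$ be uniform on $Y$. Put $a_j=0$ for $j>n$. For each $C\subseteq Y$, take a task with trace $C$, using $h^*$ for the empty set. Place it at rank $N-|C|$, with weighted worlds giving $\varphi$ probability $a_{N-|C|}$. The selected trace is always the set of unseen inputs. After $m\le n$ examples the confidence is therefore $a_m$ unless an input repeats. A repeat has probability at most $n^2/N$.
\end{proof}

By \eqref{eq:first} with $y=1$, the constant in (ii) is already attained by the probability of refuting a fixed set of rivals. The theorem also shows that a one-example jump of fixed size can occur at arbitrarily large context lengths exactly when the dimension is infinite. For a binary family defined by a first-order formula, this is the independence property.

The constant need not be the VC dimension divided by $e$.

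\begin{corollary}[Halfspaces]\label{cor:halfspaces}
Let $H$ be the family of affine halfspaces in $\R^D$, where $D\ge2$. Then
\[
\Jump_H(n)=\Bigl(\frac{\lfloor D/2\rfloor}{e}+o(1)\Bigr)\frac{\ln n}{n}.
\]
\end{corollary}

\begin{proof}
The dimension is $D+1$. Take $n$ points on the moment curve $x\mapsto(x,x^2,\dots,x^D)$ and a target halfspace containing none of them. A set of at most $\lfloor D/2\rfloor$ points, with parameters $x_i$, is cut off by $\prod_i(x-x_i)^2\le\delta$ for small $\delta>0$. This inequality is affine in the coordinates. Hence the star number is infinite and $c(n)\ge\binom n{\lfloor D/2\rfloor}$.

For the upper bound, fix $Y$ and write $\hat x=(x,1)$. On $Y$, each task is the sign of some $w\cdot\hat x$ that does not vanish there. Let $w^*$ represent the target, and put $v_x=\hat x/(w^*\cdot\hat x)$. These points lie in the $D$-dimensional affine space $w^*\cdot v=1$. The task $w$ errs at $x$ exactly when $w\cdot v_x<0$. Clarkson and Shor proved that halfspaces cut off $O_D(n^{\lfloor D/2\rfloor}j^{\lceil D/2\rceil})$ subsets of size at most $j$ from $n$ points in general position in $\R^D$ \cite{ClarksonShor}. Strict separations survive a small perturbation, so the bound applies here. With $j=D+1$, we get $c(n)=\Theta_D(n^{\lfloor D/2\rfloor})$. Apply Theorem~\ref{thm:jump}(ii).
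\end{proof}

\section{Exact checks in the linear family}\label{sec:checks}

Consider the tasks $x\mapsto w^\top x$ on $\F_Q^D$ with uniform examples, as in \cite{AA}. The error set of a wrong task is the complement of a hyperplane, so $\varepsilon=1-1/Q$. For full identification, Theorem~\ref{thm:mixture} gives a field count with minimum $D$ and mean $(Q^D-1)/(Q-1)$. For a fixed nonzero query, the minimum is $1$ and the mean is $Q^{D-1}$.

\paragraph{The plane over $\F_2$.}
Each of the three nonzero inputs is unseen with probability $(1-r)^{1/2}$. Identification requires two of them. A nonzero query requires either itself or both other inputs. Direct expansion gives
\begin{align*}
F_{\mathrm{id}}&=1-3(1-r)+2(1-r)^{3/2}=\tfrac34r^2+\tfrac18r^3+\tfrac3{64}r^4+\cdots,\\
F_{\mathrm{query}}&=1-2(1-r)+(1-r)^{3/2}=\tfrac12r+\tfrac38r^2+\tfrac1{16}r^3+\cdots.
\end{align*}
The coefficients are nonnegative. The lowest powers are $2$ and $1$, and the derivatives at $r=1$ are $3$ and $2$, as the theorem requires.

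\paragraph{Position in the classification.}
If all singletons of $Y$ are traces, then $Y$ is linearly independent. A linear family of fixed dimension therefore falls under Theorem~\ref{thm:jump}(i). Linear forms on an infinite-dimensional space fall under case (iii).

\section{A prediction and its falsification protocol}\label{sec:prediction}

\paragraph{Prediction (the effective field count never falls).}
Suppose a model's answer probabilities on uniform linear tasks come from a ranked presentation over that family, through a decoder that sees only the selected world and the query. Its mean probability $S(t)$ of a correct answer then has the form \eqref{eq:normal} with $\varepsilon=1-1/Q$. Averaging over targets and independent queries preserves this form. \emph{Protocol.} Draw Poisson context lengths at several means $t$, estimate $S(t)$, and compute $\ln S(t)/\ln(1-e^{-\varepsilon t})$. No prior or ranking has to be fitted. \emph{Falsifier.} A decrease beyond sampling error excludes all such presentations at once, by Theorem~\ref{thm:speed}. We have not run this protocol on trained models.

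\section{Problems left open}\label{sec:open}

\begin{problem}[Query-local profiles]
For a given $H$, determine which nondecreasing $\gamma$ occur when the rivals must be all tasks that disagree with $h^*$ at one query.
\end{problem}

Theorem~\ref{thm:profiles}(i) applies to these curves. The construction in part (ii) selects its tasks freely, so the attainable set may be smaller.

\begin{problem}[Noisy labels]
Find a normal form for confidence when a wrong label lowers the weight of a world without removing it.
\end{problem}

Lemma~\ref{lem:list} uses hard consistency and does not cover this update.

\section{Scope and limitations}\label{sec:scope}

The scale variable here is context length. The framework of \cite{AA} imposes no relation between presentations at different model sizes, and we make no claim about that axis. It also permits arbitrary update maps, while our results concern conditioning and selection by a fixed ranking. Examples are independent and correctly labeled. Presentations are finite, but no bound depends on the number of worlds or the size of $\Omega$.

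The curves are averages over contexts. Confidence along one particular context can still jump. The exact identities use Poisson length, and the fixed-length results are asymptotic with $H$ held fixed. Theorem~\ref{thm:mixture} is an identity between curves. It does not say that a determinacy transition is caused by a scoring rule.

\section{Conclusion}

The exact-match curves $r^k$ describe real in-context transitions as well as scoring artifacts. Every proper determination curve is a mixture of them, and no confidence curve with the same error bound can overtake one. Both facts follow from a single positivity property of the derivative.

For long contexts, the geometric law in the normal form becomes a Gumbel kernel. In every family of finite dimension and infinite star number, this smoothing is the only restriction on the limiting shape. Its width is $n/\ln c(n)$, and the height $1/e$ of the Gumbel density gives the largest effect of one more example.

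\begin{thebibliography}{99}
\small

\bibitem{Aldous} D.~Aldous. Threshold limits for cover times. \emph{J. Theoret. Probab.} 4, 1991.

\bibitem{AlonSpencer} N.~Alon and J.~Spencer. \emph{The Probabilistic Method}, 4th edition. Wiley, 2016.

\bibitem{AA} F.~Alpay and H.~Alakkad. Finite certificates for in-context determinacy and a threshold theory of emergence in language models. arXiv:2606.07623, 2026.

\bibitem{Amano} K.~Amano. Tight bounds on the average sensitivity of $k$-CNF. \emph{Theory of Computing} 7:45--48, 2011.

\bibitem{Boppana} R.~Boppana. The average sensitivity of bounded-depth circuits. \emph{Inform. Process. Lett.} 63:257--261, 1997.

\bibitem{CGKS} T.~Chan, E.~Grant, J.~K\"onemann, and M.~Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. \emph{SODA}, 2012.

\bibitem{ClarksonShor} K.~Clarkson and P.~Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4:387--421, 1989.

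\bibitem{ErdosRado} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.} 35:85--90, 1960.

\bibitem{ErdosRenyi} P.~Erd\H{o}s and A.~R\'enyi. On a classical problem of probability theory. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 6, 1961.

\bibitem{FLM} V.~Falgas-Ravry, J.~Larsson, and K.~Markstr\"om. Speed and concentration of the covering time for structured coupon collectors. arXiv:1601.04455, 2016.

\bibitem{FKS} E.~Friedgut, J.~Kahn, and C.~Shikhelman. Thresholds and expectation-thresholds of monotone properties with small minterms. arXiv:1312.2432, 2013.

\bibitem{Hanneke} S.~Hanneke. Refined error bounds for several learning algorithms. \emph{J. Mach. Learn. Res.} 17, 2016.

\bibitem{HannekeYang} S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{J. Mach. Learn. Res.} 16, 2015.

\bibitem{HKST} D.~Haussler, M.~Kearns, H.~S.~Seung, and N.~Tishby. Rigorous learning curve bounds from statistical mechanics. \emph{Machine Learning} 25, 1996.

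\bibitem{KocharXu} S.~Kochar and M.~Xu. Comparisons of parallel systems according to the convex transform order. \emph{J. Appl. Probab.} 46, 2009.

\bibitem{KPW} J.~Koml\'os, J.~Pach, and G.~Woeginger. Almost tight bounds for $\varepsilon$-nets. \emph{Discrete Comput. Geom.} 7:163--173, 1992.

\bibitem{KZ} A.~Kupavskii and N.~Zhivotovskiy. When are epsilon-nets small? arXiv:1711.10414, 2017.

\bibitem{Pajor} A.~Pajor. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, 1985.

\bibitem{Samaniego} F.~Samaniego. On closure of the IFR class under formation of coherent systems. \emph{IEEE Trans. Reliability} 34, 1985.

\bibitem{Schaeffer} R.~Schaeffer, B.~Miranda, and S.~Koyejo. Are emergent abilities of large language models a mirage? \emph{NeurIPS}, 2023.

\bibitem{SchederTan} D.~Scheder and L.-Y.~Tan. On the average sensitivity and density of $k$-CNF formulas. \emph{APPROX--RANDOM}, 2013.

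\bibitem{Wei} J.~Wei et al. Emergent abilities of large language models. \emph{Trans. Mach. Learn. Res.}, 2022.

\end{thebibliography}

\end{document}
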